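\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Nmp}{N_{\oplus}}
\newcommand{\Nmh}{N_{\mathrm{mh}}}
\newcommand{\Nm}{N_{\mathrm{m}}}
\newcommand{\Nc}{N_{\mathrm{c}}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\title[Optimal max-plus finite elements]{Optimal max-plus finite elements and
the limits of monotone methods in deterministic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Max-plus algebra, Hamilton-Jacobi equation, finite element method,
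monotone schemes, residuation, widths, curse of dimensionality.}
\subjclass[2020]{Primary 49L20; Secondary 65M15, 41A46, 15A80}

\begin{document}
\begin{abstract}
We study how many unknowns are needed to approximate the value function of a
finite horizon deterministic optimal control problem in dimension $n$, with
error $\eps$ in the sup-norm, uniformly over a class of terminal rewards. For
Lipschitz terminal rewards, we show that every monotone method commuting with
additive constants can be replaced by a max-plus finite element method with as
many unknowns and no larger error. For every problem with bounded $C^{1,1}$
coefficients and a short horizon, every monotone method needs $(c/\eps)^{n/2}$
unknowns on the unit ball, where $c$ is an absolute constant, even for affine
and quadratic terminal rewards. We then find optimal elements for Lipschitz
terminal rewards in two cases. For every convex Hamiltonian independent of the
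state, their number is given by a volume formula, up to a factor
$O(\log(1/\eps))$. For front propagation on a compact Riemannian manifold, with
a horizon smaller than the diameter, it is of order $\eps^{-(n+1)/2}$, whereas
methods based on point values need $\eps^{-n}$ samples. In these two cases the
lower bounds also hold, up to a constant factor, for nonmonotone methods whose
unknowns depend continuously on the data.
\end{abstract}
\maketitle

\section{Introduction}
The object of this paper is the finite horizon problem
\begin{subequations}\label{pb}
\begin{align}
\text{maximize }\int_0^T\ell(x(s),u(s))\,ds+\phi(x(T))
\end{align}
subject to
\begin{align}
\dot x(s)=f(x(s),u(s)),\qquad x(0)=x,\qquad u(s)\in U .
\end{align}
\end{subequations}
The state moves in a space $\Omega$, which is either $\R^n$ or a compact
manifold of dimension $n$, and the controls are measurable. Let $\Phi_u(x)$ be
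the final state and $R_u(x)$ the integral in~\eqref{pb}. The \emph{value
function} associated with the \emph{terminal reward} $\phi$ is
\begin{equation}\label{S}
S\phi(x)=\sup_{u(\cdot)}\big\{R_u(x)+\phi(\Phi_u(x))\big\}.
\end{equation}
Under the usual assumptions, it is the viscosity solution at time $T$ of
\[
\frac{\partial v}{\partial t}=H\Big(x,\frac{\partial v}{\partial x}\Big),
\quad v(\cdot,0)=\phi,\quad\text{where }
H(x,p)=\sup_{u\in U}\{\ell(x,u)+p\cdot f(x,u)\}.
\]
The \emph{Lax-Oleinik operator} $S$ commutes with suprema and with the addition
of constants. It is therefore linear over the max-plus semiring, a fact that
goes back to Maslov~\cite{Mas73}.

Fleming and McEneaney~\cite{FM00} used this linearity to approximate $S\phi$ by
a combination $\max_i(w_i+\lambda_i)$ of fixed functions $w_1,\dots,w_N$. Akian,
Gaubert and Lakhoua~\cite{AGL05,AGL08} turned this approach into a
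Petrov-Galerkin method, in which the coefficients follow the dynamic programming
equation of a two-player game. They bounded its error by projection errors, and
obtained the estimate $O(\delta+\Delta x/\delta)$ for quadratic elements and
Lipschitz test functions, where $\delta$ and $\Delta x$ are the time and space
steps. Lakhoua~\cite{Lak07} replaced $\Delta x$ by $\Delta x^2$ under further
regularity assumptions.

In this method the elements may be arbitrary functions. One would like to know
the best choice, and whether some other discretization could do better. Gaubert,
McEneaney and Qu~\cite{GMQ11} showed that a smooth value function requires in
general $\eps^{-n/2}$ elements when these are quadratic and share the same
Hessian. The classical order barriers also concern methods of a prescribed form:
schemes with a fixed stencil~\cite{God59,HHL76}, or positive linear
operators~\cite{Kor60,Vid81}. Entropy estimates for $S$, in the $W^{1,1}$ norm,
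are known for uniformly convex Hamiltonians~\cite{ACN16}.

Here no form is prescribed. We call a method with $N$ unknowns \emph{monotone}
if it sends $\phi$ to a vector of $\R^N$, and this vector to an approximation of
$S\phi$, by two order preserving maps. This covers the methods
of~\cite{FM00,AGL05} with any elements and any test functions. It also covers
the monotone schemes of~\cite{CL84,BS91}, completed by a monotone interpolation,
with any finite mesh, stencil and time step. We look for the least $N$ that
gives error $\eps$ on a set $X\subset\Omega$, for all $\phi$ in a given class.

We first show that max-plus methods are exactly optimal. For any
problem~\eqref{pb} and for Lipschitz terminal rewards, each monotone method that
commutes with additive constants yields $N$ finite elements and $N$ test
functions that are at least as accurate (Theorem~\ref{th-opt}). Thus the best
such method, linear or not, is a max-plus linear operator of rank $N$.

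We next show that no choice of elements avoids the curse of dimensionality. If
the coefficients are bounded in $C^{1,1}$ and the horizon is short, every
monotone method needs at least $(10^6\eps)^{-n/2}$ unknowns on the unit ball,
and $(C/\eps)^{n/2}$ suffice, when the terminal rewards are affine or isotropic
concave quadratic functions with bounded coefficients (Theorem~\ref{th-barrier}).
These rewards are described by $n+2$ numbers, so the exponential cost is caused
by monotonicity alone.

We finally construct optimal elements for Lipschitz terminal rewards in two
settings. If $H$ is any finite convex function of $p$ alone, the optimal number
is, up to a factor $O(\log(1/\eps))$, the inverse volume of the smallest of a
family of convex sets attached to the Lagrangian (Theorem~\ref{th-convex}). No
smoothness or strict convexity is assumed. For the equation
$\partial v/\partial t=|\nabla v|$ on a compact Riemannian manifold, with $T$
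smaller than the diameter, the optimal number is of order $\eps^{-(n+1)/2}$
(Theorem~\ref{th-front}). For $n\ge2$, the corresponding rate $N^{-2/(n+1)}$ is
better than first order, although the solutions are only Lipschitz. In both
settings, giving up monotonicity gains at most the logarithmic factor (a
constant factor in the second), provided that the unknowns depend continuously
on $\phi$.

All these results count unknowns, not arithmetic operations. They concern
methods that serve a whole class of terminal rewards on a whole set of states.
They do not limit methods that adapt their basis to one terminal
reward~\cite{McE07,Qu13} or to one optimal trajectory~\cite{AGL23,AGLQ26}.

Section~\ref{prelim} fixes the definitions and gives three elementary lemmas.
Section~\ref{method} proves the optimality of the max-plus method, and
Section~\ref{small} the general lower bound. The optimal elements are built in
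Section~\ref{error}, and Section~\ref{examples} is devoted to examples.

\section{Preliminaries on residuation and approximation methods}\label{prelim}
Throughout, $\eps>0$, $X$ is a nonempty subset of $\Omega$, and $\cF$ is a set of
functions $\Omega\to\R$ such that $S\phi$ is bounded on $X$ for each
$\phi\in\cF$. Functions and vectors are ordered pointwise. Errors are measured in
the sup-norm $\|\cdot\|_\infty$ on $X$.

\subsection{Finite elements, projections and kernels}
A \emph{finite element} is any function $w:X\to\R$ that is bounded from above.
For a bounded function $v$ on $X$, the greatest $\lambda$ such that
$w+\lambda\le v$ is $w\backslash v=\inf_X(v-w)$. Given elements
$W=(w_1,\dots,w_N)$, the \emph{projection}
\[
P_Wv=\max_{1\le i\le N}\,(w_i+w_i\backslash v)
\]
is the greatest max-plus combination of the $w_i$ lying below $v$
(see~\cite{CGQ04}). The map $P_WS$ is one step of the method of~\cite{AGL05}
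when all test functions are allowed. We write
$\langle z\mid\phi\rangle=\sup_{\Omega}(z+\phi)$ for the max-plus scalar product.

Let $d$ be a distance on $\Omega$, let $L>0$, and let $\Lip_L$ be the set of
$L$-Lipschitz functions. The Lipschitz elements $e_y=-L\,d(\cdot,y)$ generate
this set, since $\phi=\sup_y(e_y+\phi(y))$ for $\phi\in\Lip_L$. Putting
$K(x,y)=Se_y(x)$, we get from~\eqref{S}
\begin{equation}\label{kernel}
S\phi(x)=\sup_{y\in\Omega}\{K(x,y)+\phi(y)\},\qquad \phi\in\Lip_L .
\end{equation}

\subsection{Methods with $N$ unknowns}
\begin{defin}
A \emph{method} with $N$ unknowns is a pair of maps $E:\cF\to\R^N$ and
$D:\R^N\to\R^X$. Its \emph{error} is $\sup_{\phi\in\cF}\|DE\phi-S\phi\|_\infty$.
It is \emph{monotone} if $E$ and $D$ preserve the order, \emph{continuous} if
$E$ is continuous for uniform convergence on $\Omega$, and \emph{homogeneous} if
$E_i(\phi+c)=E_i\phi+c$ for all $i$, whenever $c\in\R$ and $\phi,\phi+c\in\cF$.

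We denote by $\Nm(\eps)$, $\Nc(\eps)$ and $\Nmh(\eps)$ the least number of
unknowns of a method of error at most $\eps$ that is, respectively, monotone,
continuous, and both monotone and homogeneous. We denote by $\Nmp(\eps)$ the
least number of finite elements such that
$\|S\phi-P_WS\phi\|_\infty\le2\eps$ for all $\phi\in\cF$.
\end{defin}
A time-marching scheme whose steps all preserve the order is a monotone method:
take for $E\phi$ its vector of unknowns at any one time. The factor $2$ in the
definition of $\Nmp$ accounts for the fact that $P_W$ approximates from below.
The method $E_i\phi=w_i\backslash S\phi$, $D\lambda=\eps+\max_i(w_i+\lambda_i)$
has error at most $\eps$, and it has the three properties above. Hence
\begin{equation}\label{easy}
\Nm(\eps)\le\Nmh(\eps)\le\Nmp(\eps),\qquad \Nc(\eps)\le\Nmp(\eps).
\end{equation}

Our upper bounds for Lipschitz data come from the following lemma.
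\begin{lem}\label{lem-upper}
Let $\cF=\Lip_L$. Let $w_1,\dots,w_N$ be finite elements and $z_1,\dots,z_N$ real
functions on $\Omega$, with $w_i(x)+z_i(y)\le K(x,y)$ on $X\times\Omega$. Let
$Y\subset X\times\Omega$ be such that the supremum in~\eqref{kernel} can always
be restricted to $(x,y)\in Y$. If $\max_i(w_i(x)+z_i(y))\ge K(x,y)-2\eps$ on $Y$,
then the method
\begin{equation}\label{mp}
\phi\mapsto\eps+\max_{1\le i\le N}\big(w_i+\langle z_i\mid\phi\rangle\big)
\end{equation}
has error at most $\eps$, and $\Nmp(\eps)\le N$.
\end{lem}
\begin{proof}
Add $\phi(y)$ to both inequalities and take the supremum over $y$. This gives
$S\phi-2\eps\le\max_i(w_i+\langle z_i\mid\phi\rangle)\le S\phi$. The middle term
is at most $P_WS\phi$.
\end{proof}

The next lemma is the argument by which Dushnik and Miller~\cite{DM41} bound the
dimension of an ordered set.
\begin{lem}\label{lem-order}
Suppose that $a_j,b_j\in\cF$ and $x_j\in X$, for $1\le j\le m$, satisfy
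\[
a_j\le b_k\quad(j\ne k),\qquad Sa_j(x_j)>Sb_j(x_j)+2\eps .
\]
Then $\Nm(\eps)\ge m$.
\end{lem}
\begin{proof}
Let $(E,D)$ be monotone with error at most $\eps$. Then
$DEa_j(x_j)>DEb_j(x_j)$. As $D$ preserves the order, there is an index $i(j)$
with $E_{i(j)}a_j>E_{i(j)}b_j$. If $i(j)=i(k)=i$ with $j\neq k$, then
$E_ia_j>E_ib_j\ge E_ia_k>E_ib_k\ge E_ia_j$, which is absurd. So $j\mapsto i(j)$
is injective.
\end{proof}

For continuous methods we use the Borsuk-Ulam theorem, as in~\cite{DHM89}.
\begin{lem}\label{lem-cube}
Let $\cF=\Lip_L$. Suppose that $(x_j,y_j,c_j)\in X\times\Omega\times\R$, for
$1\le j\le m$, satisfy
\begin{equation}\label{sep}
K(x_k,y_j)+c_j<K(x_k,y_k)+c_k-2\eps\qquad(j\ne k).
\end{equation}
Then $\Nm(\eps)\ge m$ and $\Nc(\eps)\ge m$.
\end{lem}
\begin{proof}
Choose $\theta>2\eps$ such that~\eqref{sep} holds with $\theta$ in place of
$2\eps$. For $t\in[0,\theta]^m$, put $\phi_t=\max_j(e_{y_j}+c_j+t_j)$. This
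function belongs to $\Lip_L$, it is continuous and nondecreasing in $t$, and
\[
S\phi_t(x_k)=K(x_k,y_k)+c_k+t_k .
\]
Let $a_j$ be $\phi_t$ for $t_j=\theta$ and $t_k=0$ $(k\ne j)$. Let $b_j$ be
$\phi_t$ for $t_j=0$ and $t_k=\theta$ $(k\ne j)$. Lemma~\ref{lem-order} gives the
first claim. If $E$ is continuous and $N<m$, there are two antipodal points
$t,t'$ of the boundary of the cube with $E\phi_t=E\phi_{t'}$. Some coordinate
satisfies $|t_k-t'_k|=\theta$, so the error is at least $\theta/2>\eps$.
\end{proof}

\section{Optimality of the max-plus finite element method}\label{method}
We say that $\cF$ is \emph{complete} if it is a nonempty subset of some $\Lip_L$
that is stable under the addition of real constants and under all pointwise
suprema with finite values. Examples are $\Lip_L$ itself and, on $\R^n$, the set
of functions that are both $L$-Lipschitz and $\frac1c$-semiconvex.

Let $\cF$ be complete. For $x\in X$, define
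\[
b_x=\sup_{\phi\in\cF}\big(\phi-S\phi(x)\big).
\]
For a fixed control $u$, all the functions in this supremum are at most
$-R_u(x)$ at the point $\Phi_u(x)$. Since they are $L$-Lipschitz, $b_x$ is
finite, and so $b_x\in\cF$. As $S$ commutes with suprema, $Sb_x(x)=0$. In the
language of residuation, $b_x$ is the greatest $\phi\in\cF$ with $S\phi(x)\le0$.

\begin{thm}\label{th-opt}
Let $\cF$ be complete, and let $(E,D)$ be a monotone homogeneous method with $N$
unknowns and error at most $\eps$. Then the finite elements $w_i(x)=-E_ib_x$
satisfy
\begin{equation}\label{sandwich}
S\phi-2\eps\le\max_{1\le i\le N}(w_i+E_i\phi)\le S\phi\qquad(\phi\in\cF).
\end{equation}
Consequently $\Nmh(\eps)=\Nmp(\eps)$. If $\cF=\Lip_L$, the test functions
$z_i(y)=E_ie_y$ satisfy
\begin{equation}\label{rank}
K(x,y)-2\eps\le\max_{1\le i\le N}\big(w_i(x)+z_i(y)\big)\le K(x,y)
\quad\text{on }X\times\Omega,
\end{equation}
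and the max-plus method~\eqref{mp} has error at most $\eps$.
\end{thm}
\begin{proof}
Fix $\phi\in\cF$ and $x\in X$. Since $\phi-S\phi(x)\le b_x$, we have
$E_i\phi-S\phi(x)\le E_ib_x$ for all $i$. This is the second inequality
of~\eqref{sandwich}, and it shows that the $w_i$ are bounded from above.

Let $\theta>2\eps$ and $\psi=\phi-S\phi(x)+\theta$. We have $S\psi(x)=\theta$ and
$Sb_x(x)=0$, so
\[
DE\psi(x)\ge\theta-\eps>\eps\ge DEb_x(x).
\]
As $D$ preserves the order, $E_i\psi>E_ib_x$ for some $i$. By homogeneity, this
reads $w_i(x)+E_i\phi>S\phi(x)-\theta$. Letting $\theta$ decrease to $2\eps$, we
obtain the first inequality.

It follows that $P_WS\phi\ge S\phi-2\eps$, so $\Nmp(\eps)\le\Nmh(\eps)$. The
opposite inequality is in~\eqref{easy}. Finally, \eqref{rank} is
\eqref{sandwich} for $\phi=e_y$, and Lemma~\ref{lem-upper} gives the last claim.
\end{proof}

\begin{rem}
For Lipschitz data, $\Nmh(\eps)$ is thus the least Barvinok rank~\cite{DSS05} of
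a kernel within $\eps$ of $K$. The proof is related to the representation of a
monotone homogeneous function as an infimum of max-plus linear
ones~\cite{RS01}. That representation adds a second player, with infinitely many
moves in general. Theorem~\ref{th-opt} shows that this player can be removed,
without adding unknowns, when the operator to be approximated is max-plus linear.
\end{rem}

\section{Small time lower bound for the Lax-Oleinik operator}\label{small}
In this section $\Omega=\R^n$, $|\cdot|$ is the Euclidean norm, $X$ is the closed
unit ball and $\omega_n$ is its volume. The class of terminal rewards is
\[
\cQ=\big\{\,y\mapsto\gamma+q\cdot y-\kappa|y|^2\ :\
|\gamma|\le1,\ |q|\le3,\ \kappa\in\{0,1\}\,\big\}.
\]
A lower bound for $\cQ$ holds for any larger class. Homogeneity is not assumed.

We say that $(z,q)$ is \emph{attained} if, for some initial state $x\in X$, the
problem with terminal reward $y\mapsto q\cdot y$ has a maximizing sequence of
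controls whose final states converge to $z$. The following bound, which holds for
every horizon, involves the volume of the attained pairs in phase space.

\begin{prop}\label{prop-phase}
Let $\cF=\cQ$, and let $\Gamma\subset X\times X$ be a compact set of attained
pairs. For $\eps<1/2$,
\[
\Nm(\eps)\ge\frac{\vol\Gamma}{\omega_n^2}\,(32\,\eps)^{-n/2}.
\]
\end{prop}
\begin{proof}
Put $\Gamma_{q_0}=\{z:(z,q_0-z)\in\Gamma\}$. This set is empty if $|q_0|>2$, so
by Fubini's theorem there is $q_0$ with
$\vol\Gamma_{q_0}\ge\vol\Gamma/(2^n\omega_n)$. Let $2\eps<\theta\le1$ and
$\psi(y)=q_0\cdot y-|y|^2/2$. For $z\in\Gamma_{q_0}$, define
\[
a^z(y)=\psi(y)-\tfrac12|y-z|^2+\theta,\qquad
b^z(y)=\psi(y)+\tfrac12|y-z|^2 .
\]
Both functions are in $\cQ$, and $b^z$ is affine with slope $q_0-z$. Since
$(z,q_0-z)$ is attained, there are $x^z\in X$ and a maximizing sequence for
$Sb^z(x^z)$ whose final states tend to $z$. Since
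$a^z(y)=b^z(y)+\theta-|y-z|^2$, the same sequence gives
$Sa^z(x^z)\ge Sb^z(x^z)+\theta$. Moreover,
\[
b^{z'}-a^z\ge\tfrac14|z-z'|^2-\theta .
\]
Thus Lemma~\ref{lem-order} applies to any subset of $\Gamma_{q_0}$ whose points
are at mutual distances at least $2\sqrt\theta$. A maximal such subset has at
least $\vol\Gamma_{q_0}/(\omega_n(2\sqrt\theta)^n)$ points. We conclude by letting
$\theta$ decrease to $2\eps$.
\end{proof}

It remains to find many attained pairs. The Hamiltonian need not be
differentiable and optimal trajectories may merge, so the method of
characteristics is not available. We assume only the following.
\begin{itemize}
\item[(H1)] The set $U$ is compact, and $f$ and $\ell$ are continuous and of
class $C^1$ in $x$. The maps $f$, $D_xf$ and $\nabla_x\ell$ are bounded by $M$,
and the last two are $M$-Lipschitz in $x$, for Euclidean and operator norms.
\end{itemize}
If $\tau=MT\le1$, Gronwall's lemma gives, for every control $u$,
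\begin{equation}\label{gronwall}
|\Phi_u(x)-x|,\ \ \|D\Phi_u-I\|,\ \ |\nabla R_u|,\ \
\Lip(D\Phi_u),\ \ \Lip(\nabla R_u)\ \le\ C_0\tau ,
\end{equation}
where $C_0$ is an absolute constant and $\Lip$ denotes the Lipschitz constant.
The next proof is a quantitative form of Jensen's lemma on semiconvex
functions~\cite[Lemma~A.3]{CIL92}.

\begin{lem}\label{lem-contact}
There is an absolute constant $\tau_0\in(0,1]$ such that, if \emph{(H1)} holds
and $MT\le\tau_0$, there is a compact set $\Gamma\subset X\times X$ of attained
pairs with $\vol\Gamma\ge162^{-n}\omega_n^2$.
\end{lem}
\begin{proof}
Let $B$ be the closed unit ball of $\R^{2n}$. For $\xi=(x,q)\in B$, put
\[
g_u(\xi)=R_u(x)+q\cdot(\Phi_u(x)-x),\qquad g=\sup_ug_u .
\]
Set $\sigma=1/20$. By~\eqref{gronwall}, we can choose $\tau_0$ so that every
$\nabla g_u$ is bounded by $\sigma$ and $\sigma$-Lipschitz on $B$. Then $g$ is
$\sigma$-Lipschitz and $g+\frac\sigma2|\cdot|^2$ is convex.

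Let $\cC$ be the compact set of points $\xi$ that maximize
$g-4\sigma|\cdot-\zeta|^2$ over $B$ for some $\zeta\in\frac12B$. Comparing the
values at $\xi$ and at $\zeta$ gives $|\xi-\zeta|\le1/4$, so
$\cC\subset\frac34B$. At such a point the semiconvex function $g$ is touched from
above by a smooth function. It is therefore differentiable there, with gradient
$p=8\sigma(\xi-\zeta)$, and
\begin{equation}\label{twoside}
-\tfrac\sigma2|\eta-\xi|^2\le g(\eta)-g(\xi)-p\cdot(\eta-\xi)
\le4\sigma|\eta-\xi|^2\qquad(\eta\in B).
\end{equation}

We claim that $\nabla g$ is $10\sigma$-Lipschitz on $\cC$. Let $\xi,\xi'\in\cC$
have gradients $p,p'$, and let $r=|\xi-\xi'|$. If $r>1/4$, then
$|p-p'|\le2\sigma\le8\sigma r$. Otherwise, for a unit vector $e$, the point
$\eta=\xi+re$ is in $B$. The upper bounds in~\eqref{twoside}, at $\xi$ and then
at $\xi'$, give
\[
g(\eta)\le g(\xi')+p'\cdot(\xi-\xi')+r\,p\cdot e+8\sigma r^2 .
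\]
The lower bound at $\xi'$ gives
\[
g(\eta)\ge g(\xi')+p'\cdot(\xi-\xi')+r\,p'\cdot e-2\sigma r^2 .
\]
Hence $(p'-p)\cdot e\le10\sigma r$, which proves the claim.

Define $\Theta(x,q)=(x+\nabla_qg(x,q),\,q)$ on $\cC$, and $\Gamma=\Theta(\cC)$.
This is a compact subset of $X\times X$. Let $(x,q)\in\cC$, and let $z$ be a limit
point of the final states of a maximizing sequence for the reward $q\cdot y$,
starting from $x$. Then $z-x$ is a subgradient of the convex function
$g(x,\cdot)$ at $q$, so $(z,q)=\Theta(x,q)$. Thus $\Gamma$ consists of attained
pairs.

By the claim, $\Theta$ is injective and its inverse is $2$-Lipschitz. The map
$\xi\mapsto\zeta=\xi-\nabla g(\xi)/(8\sigma)$ is $\frac94$-Lipschitz on $\cC$, and
its image contains $\frac12B$. So a $\frac92$-Lipschitz image of $\Gamma$ contains
$\frac12B$, and $\vol\Gamma\ge9^{-2n}\omega_{2n}$. Finally,
$\omega_{2n}\ge2^{-n}\omega_n^2$, because $B$ contains the product of two balls
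of radius $1/\sqrt2$.
\end{proof}

\begin{thm}\label{th-barrier}
Assume \emph{(H1)} and $MT\le\tau_0$, and let $\cF=\cQ$. There is an absolute
constant $C$ such that, for all $n\ge1$ and $\eps<1/2$,
\[
(10^6\,\eps)^{-n/2}\le\Nm(\eps)\le\Nmp(\eps)\le(C/\eps)^{n/2}.
\]
\end{thm}
\begin{proof}
The lower bound follows from Proposition~\ref{prop-phase} and
Lemma~\ref{lem-contact}, since $32\cdot162^2<10^6$.

The order of the upper bound is known~\cite{Lak07,GMQ11}; we check that the
constant does not depend on $n$. By~\eqref{gronwall}, the functions
$J_u=R_u+\phi\circ\Phi_u$, with $\phi\in\cQ$, have gradients that are bounded by
$C_1$ and $C_1$-Lipschitz on $X$, for an absolute constant $C_1$. Take the
elements $w_i(x)=p_i\cdot x-C_1|x|^2$, where the $p_i$ form a
$2\sqrt{C_1\eps}$-net of the ball of radius $3C_1$. At most
$(1+3\sqrt{C_1/\eps})^n$ points are needed. Given $x_0\in X$ and $u$, put
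$\bar p=\nabla J_u(x_0)+2C_1x_0$, and choose $p_i$ within $2\sqrt{C_1\eps}$ of
$\bar p$. For $x\in X$,
\[
(J_u-w_i)(x)-(J_u-w_i)(x_0)\ge(\bar p-p_i)\cdot(x-x_0)+\tfrac{C_1}2|x-x_0|^2
\ge-2\eps .
\]
As $S\phi\ge J_u$, we get $P_WS\phi(x_0)\ge J_u(x_0)-2\eps$. It remains to take
the supremum over $u$.
\end{proof}

\begin{rem}
Writing $N=\Delta x^{-n}$, the theorem says that no monotone method has an error
of smaller order than $\Delta x^2$, even on these smooth data. For a long
horizon, it applies to every time-marching scheme that is also accurate at some
time $t\le\tau_0/M$.
\end{rem}

\section{Error analysis for Lipschitz terminal rewards}\label{error}
We now take $\cF=\Lip_L$. By Theorem~\ref{th-opt}, the problem is to approximate
the kernel $K$ from below by functions $w(x)+z(y)$.

\subsection{Hamiltonians independent of the state}
Our assumption is the following.
\begin{itemize}
\item[(H2)] The space $\Omega=\R^n$ carries any norm $\|\cdot\|$. The set $X$ is
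compact and convex, with nonempty interior, and $X=-X$. The Hamiltonian is a
convex function $H:\R^n\to\R$ of $p$ alone; that is, $f(x,u)=u$ and $-\ell$ is
the Legendre transform $H^*$.
\end{itemize}
With $\Lambda_0(h)=TH^*(h/T)$, the Hopf-Lax formula reads
\begin{equation}\label{hopf}
S\phi(x)=\max_{h\in\R^n}\{\phi(x+h)-\Lambda_0(h)\}.
\end{equation}
Since $\Lambda_0$ is superlinear, there is a compact set $V$ that contains a
maximizer for every $x$ and every $\phi\in\Lip_L$. The kernel is
\[
K(x,y)=-\Lambda(y-x),\qquad
\Lambda(h)=\inf_{h'}\{\Lambda_0(h')+L\|h-h'\|\}.
\]
The function $\Lambda$ is convex and $L$-Lipschitz. As $\Lambda\le\Lambda_0$, the
supremum in~\eqref{kernel} can be restricted to $y-x\in V$. Put
\begin{gather*}
\Delta(h,\zeta)=\tfrac12\Lambda(h+2\zeta)+\tfrac12\Lambda(h-2\zeta)-\Lambda(h),\\
C_h(\eps)=\{\zeta\in X:\Delta(h,\zeta)\le2\eps\},\qquad
\mu(\eps)=\inf_{h\in V}\vol C_h(\eps).
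\end{gather*}
The function $\Delta(h,\cdot)$ is convex and even, and
$0\le\Delta(h,\zeta)\le2L\|\zeta\|$. So $C_h(\eps)$ is a symmetric convex body and
$\mu(\eps)>0$. Up to scaling and truncation, $C_h(\eps)$ is the projection of a
Macbeath region~\cite{Mac52} of the epigraph of $\Lambda$.

\begin{defin}[Midpoint elements]
The \emph{midpoint element} and \emph{test function} with center $\xi\in\R^n$ are
\[
w_\xi(x)=-\tfrac12\Lambda\big(2(\xi-x)\big),\qquad
z_\xi(y)=-\tfrac12\Lambda\big(2(y-\xi)\big).
\]
\end{defin}
They satisfy
\begin{equation}\label{mid}
w_\xi(x)+z_\xi(x+h)=-\Lambda(h)-\Delta\big(h,\xi-x-\tfrac h2\big).
\end{equation}

To treat methods that are not homogeneous, we need a centered section of
$\Lambda$, in the sense of Caffarelli~\cite{Caf92}. We use the inequality of
Milman and Pajor~\cite{MP00}: a convex body $\Sigma\subset\R^n$ with centroid $0$
satisfies $\vol\Sigma\le2^n\vol(\Sigma\cap-\Sigma)$.
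\begin{lem}\label{lem-section}
For every $h$, there is $p\in\R^n$ such that the set
\[
\Sigma_p=\{\eta\in2X:\Lambda(h+\eta)-\Lambda(h)-p\cdot\eta\le2\eps\}
\]
has volume at most $4^n\vol C_h(\eps)$.
\end{lem}
\begin{proof}
Each $\Sigma_p$ is a convex body with $0$ in its interior. The set where equality
holds in its definition lies in the boundary of a convex set, so it is
negligible. By dominated convergence, the centroid $\beta(p)$ of $\Sigma_p$ is
continuous in $p$. If $|p|\to\infty$ and $p/|p|\to e$, the indicator function of
$\Sigma_p$ converges almost everywhere to that of $\{\eta\in2X:e\cdot\eta>0\}$.
Hence $p\cdot\beta(p)>0$ on a large sphere, and Brouwer's theorem gives $p$ with
$\beta(p)=0$. If $\eta$ and $-\eta$ are in $\Sigma_p$, adding the two inequalities
gives $\Delta(h,\eta/2)\le2\eps$. So $\Sigma_p\cap-\Sigma_p\subset2C_h(\eps)$, and
the inequality of Milman and Pajor concludes.
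\end{proof}

\begin{thm}\label{th-convex}
Assume \emph{(H2)} and let $\cF=\Lip_L$. Put $\hat X=2X+\frac12V$, and let $R$
bound the norm on $X\cup V$. For all $\eps>0$,
\[
\frac{\vol X}{\mu(\eps)}\ \le\ \Nmh(\eps)=\Nmp(\eps)\ \le\
1+4n\log\Big(1+\frac{8nLR}{\eps}\Big)\frac{\vol\hat X}{\mu(\eps)} ,
\]
and the upper bound is achieved by midpoint elements. Moreover,
\[
\min\big(\Nm(\eps),\Nc(\eps)\big)\ge\frac{\vol X}{2\cdot4^n\,\mu(\eps)} .
\]
\end{thm}
\begin{proof}
We begin with the first lower bound. Let $N=\Nmh(\eps)$, take $w_i,z_i$ as
in~\eqref{rank}, and fix $h\in V$. The $N$ sets
\[
A_i=\{x\in X:w_i(x)+z_i(x+h)\ge-\Lambda(h)-2\eps\}
\]
cover $X$. For $x,x'\in A_i$, exchanging the two final points gives
\begin{align*}
-2\Lambda(h)-4\eps&\le w_i(x)+z_i(x'+h)+w_i(x')+z_i(x+h)\\
&\le-\Lambda(h+x'-x)-\Lambda(h+x-x').
\end{align*}
Thus $\frac12(x-x')\in C_h(\eps)$. This remains true on the closure $\bar A_i$,
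and the Brunn-Minkowski inequality gives
\[
\vol\bar A_i\le\vol\tfrac12(\bar A_i-\bar A_i)\le\vol C_h(\eps).
\]
Therefore $\vol X\le N\vol C_h(\eps)$ for every $h\in V$.

For the upper bound we choose the centers at random, as in Rogers' covering
argument~\cite{Rog57}. Let $\rho=\eps/(4nL)$. Take $\rho$-nets $X'\subset X$ and
$V'\subset V$, each with at most $(1+2R/\rho)^n$ points. For
$(x,h)\in X'\times V'$, the set
\[
x+\tfrac h2+\big(1-\tfrac1{2n}\big)C_h(\eps)
\]
lies in $\hat X$ and has volume at least $\mu(\eps)/2$. Draw $N$ centers
independently and uniformly in $\hat X$. The probability that one of these sets
contains no center is at most
\[
(1+2R/\rho)^{2n}\exp\big(-N\mu(\eps)/(2\vol\hat X)\big).
\]
This is less than $1$ as soon as $N>4n\log(1+2R/\rho)\vol\hat X/\mu(\eps)$. Fix
centers that meet all the sets. By convexity of $\Delta(h,\cdot)$, each
$(x,h)\in X'\times V'$ has a center $\xi$ with
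\[
\Delta\big(h,\xi-x-\tfrac h2\big)\le2\eps-\eps/n .
\]
The left-hand side is $2L$-Lipschitz in $x$ and in $h$, and $4L\rho=\eps/n$. So
each $(x,h)\in X\times V$ has a center for which it is at most $2\eps$.
By~\eqref{mid}, Lemma~\ref{lem-upper} applies.

For the last bound, fix $h\in V$ and take $p$ as in Lemma~\ref{lem-section}.
Choose a maximal family $x_1,\dots,x_m\in X$ such that $x_j-x_k\notin\Sigma_p$
for all $j\ne k$. The sets $x_j+(\Sigma_p\cup-\Sigma_p)$ cover $X$, so
$m\ge\vol X/(2\vol\Sigma_p)$. Since $x_j-x_k\in2X$, we have
\[
\Lambda(h+x_j-x_k)-\Lambda(h)-p\cdot(x_j-x_k)>2\eps\qquad(j\ne k).
\]
This is~\eqref{sep} for $y_j=x_j+h$ and $c_j=p\cdot x_j$, and
Lemma~\ref{lem-cube} concludes.
\end{proof}

\begin{rem}
The proof uses only~\eqref{hopf}, the convexity of $\Lambda_0$ and the existence
of $V$. It therefore covers linear systems $f(x,u)=Fx+Gu$, with $U$ compact and
convex and $\ell$ a continuous concave function of $u$. There
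$S\phi(x)=\max_h\{\phi(e^{TF}x+h)-\Lambda_0(h)\}$, where $\Lambda_0(h)$ is the
least cost of steering $0$ to $h$, and $X$ must be replaced by $e^{TF}X$. We do
not know whether the logarithm can be removed in general.
\end{rem}

\subsection{Front propagation}
We turn to a state-dependent Hamiltonian that is not strictly convex.
\begin{itemize}
\item[(H3)] The set $X=\Omega$ is a smooth compact connected Riemannian manifold
without boundary, of dimension $n$, with distance $d$. All velocities of norm at
most $1$ are admissible, $\ell=0$, and $0<T<\diam X$.
\end{itemize}
By scaling we may take $L=1$. Writing $t_+=\max(t,0)$, we have
\[
S\phi(x)=\max_{d(x,y)\le T}\phi(y),\qquad K(x,y)=-\big(d(x,y)-T\big)_+ .
\]
The restriction on $T$ is necessary, since $S\phi=\max\phi$ when $T\ge\diam X$.

\begin{defin}[Plateau elements]
The \emph{plateau element} and \emph{test function} with center $\xi\in X$ and
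radius $s\in(0,T)$ are
\[
w_{\xi,s}(x)=-\big(d(x,\xi)-s\big)_+,\qquad
z_{\xi,s}(y)=-\big(d(\xi,y)-(T-s)\big)_+ .
\]
\end{defin}
By the triangle inequality, $w_{\xi,s}(x)+z_{\xi,s}(y)\le K(x,y)$.

Let $-\kappa^2<0$ be a lower bound of the sectional curvature. We use Toponogov's
theorem~\cite{CE75}: if two minimizing geodesics of lengths $a,b$ leave a point
with angle $\alpha$, the distance $e$ between their endpoints satisfies
\begin{equation}\label{hinge}
\cosh\kappa e\le\cosh\kappa a\,\cosh\kappa b-\sinh\kappa a\,\sinh\kappa b\,\cos\alpha .
\end{equation}

\begin{thm}\label{th-front}
Assume \emph{(H3)} and let $\cF=\Lip_1$. There are constants $c,C>0$, depending
on $X$ and $T$, such that for all small $\eps$,
\[
c\,\eps^{-(n+1)/2}\le\min\big(\Nm(\eps),\Nc(\eps)\big)\le\Nmp(\eps)
\le C\,\eps^{-(n+1)/2}.
\]
The upper bound is achieved by plateau elements.
\end{thm}
\begin{proof}
Let $0<r\le\min(1,T/8)$. Take the centers in an $r$-net of $X$, and the radii in
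$\frac T2+r^2\mathbb Z$ with $|s-\frac T2|\le2r$. This gives $O(r^{-n-1})$
elements. Let $d(x,y)\le T$, so that $K(x,y)=0$. Let $o$ be the midpoint of a
minimizing geodesic from $x$ to $y$, and let $\xi$ be a center with
$b=d(o,\xi)\le r$. If $d(x,y)\le T/2$, then $w_{\xi,T/2}(x)=z_{\xi,T/2}(y)=0$.

Otherwise $a=d(x,y)/2\in[T/4,T/2]$. Let $\alpha$ be the angle at $o$ between the
geodesics to $x$ and to $\xi$. Expanding~\eqref{hinge} in $b$ gives
\[
d(x,\xi)\le a-b\cos\alpha+C_2b^2,\qquad d(\xi,y)\le a+b\cos\alpha+C_2b^2,
\]
where $C_2$ depends only on $\kappa$ and $T$. So
$d(x,\xi)+d(\xi,y)\le T+2C_2r^2$, and each of these two distances is at most
$\frac T2+r$. Put $s^*=\max(d(x,\xi),\frac T2-r)$. Then $|s^*-\frac T2|\le r$ and
\[
d(x,\xi)\le s^*,\qquad d(\xi,y)\le T-s^*+2C_2r^2 .
\]
Rounding $s^*$ up to the next radius $s$, we get
$w_{\xi,s}(x)+z_{\xi,s}(y)\ge-(2C_2+1)r^2$. Lemma~\ref{lem-upper}, with $r$ of
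order $\sqrt\eps$, gives the upper bound.

For the lower bound, choose $\tau>0$ with $T+5\tau\le\diam X$, and a minimizing
unit speed geodesic $\gamma$ defined on $[-2\tau,T+3\tau]$. Put $o=\gamma(0)$. The
cut time is continuous on the unit tangent bundle. Hence, for all unit vectors
$\nu\in T_oX$ in a neighborhood $O$ of $\dot\gamma(0)$, the geodesic
$\gamma_\nu(t)=\exp_o(t\nu)$ is minimizing on $[-\tau,T+2\tau]$. To each
$(\rho,\nu)\in[\tau,2\tau]\times O$ we associate
\[
x=\gamma_\nu(\rho+T),\qquad y=\gamma_\nu(\rho),\qquad c=-\rho/2 ,
\]
so that $K(x,y)=0$. Let $(x',y',c')$ be associated with $(\rho',\nu')$.
Apply~\eqref{hinge} at $o$ in the directions $-\nu$ and $\nu'$. Since
$\cos\alpha=-1+\frac12|\nu-\nu'|^2$, we obtain
\[
d\big(\gamma_\nu(-\tau),y'\big)\le\tau+\rho'-\eta,\qquad \eta=c_1|\nu-\nu'|^2,
\]
where $c_1>0$ depends only on $\kappa$ and $\tau$. As
$d(\gamma_\nu(-\tau),x)=\tau+\rho+T$, it follows that $d(x,y')\ge T+t+\eta$, with
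$t=\rho-\rho'$. Therefore
\[
K(x,y')+c'-c\le\tfrac t2-(t+\eta)_+=\min\big(\tfrac t2,-\tfrac t2-\eta\big)
\le-\tfrac12\max(|t|,\eta).
\]
Let $\rho$ range over a grid of step $5\eps$, and $\nu$ over a maximal subset of
$O$ with mutual distances at least $\sqrt{5\eps/c_1}$. Then~\eqref{sep} holds, and
the number of triples is at least a constant times
$\eps^{-1}\eps^{-(n-1)/2}$. Lemma~\ref{lem-cube} concludes.
\end{proof}

\begin{rem}
A method that reads $\phi$ at $N$ fixed points cannot distinguish $\phi=0$ from
the distance to these points. Since $S\phi\ge\phi$, its error is at least of
order $N^{-1/n}$. The gain in Theorem~\ref{th-front} thus comes from the test
functions. It persists under time stepping: the method~\eqref{mp} is
nonexpansive and $S$ preserves $\Lip_1$, so $k$ steps give error at most $k\eps$
at time $kT$. At each step the coefficients are multiplied, in the max-plus
sense, by the matrix with entries
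\[
\eps+\langle z_{\xi',s'}\mid w_{\xi,s}\rangle
=\eps-\big(d(\xi,\xi')-T+s'-s\big)_+ .
\]
\end{rem}

\section{Examples}\label{examples}
\begin{exmp}[Linear quadratic problem]
Take $f(x,u)=u$, $U=\R^n$ and $\ell(x,u)=-\frac12|x|^2-\frac12|u|^2$, as in the
first example of~\cite{AGL05}. For the terminal reward $q\cdot y$, the optimal
final state is $z=x/\cosh T+q\tanh T$. The pairs $(z,q)$ with $|x|,|q|\le1/2$
fill a set of volume $\omega_n^2(4\cosh T)^{-n}$. By
Proposition~\ref{prop-phase}, for every horizon and every $\eps<1/2$, a monotone
method for the class $\cQ$ on the unit ball needs at least
$(512\,\eps\cosh^2T)^{-n/2}$ unknowns. The Riccati equation solves the same
problem exactly.
\end{exmp}

\begin{exmp}[Quadratic elements]
Take $H(p)=\frac12|p|^2$, the Euclidean norm, and $X=B(0,R)$. Then
$V=B(0,LT)$ is admissible, and $\Lambda(h)=|h|^2/(2T)$ on $V$. If
$\sqrt{T\eps}\le\min(R,LT/2)$, then $C_0(\eps)=B(0,\sqrt{T\eps})$, and
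Theorem~\ref{th-convex} gives
\[
\Nmh(\eps)\ge\big(R/\sqrt{T\eps}\,\big)^n .
\]
Now take $w_\xi=z_\xi=-|\cdot-\xi|^2/T$. We have
\[
w_\xi(x)+z_\xi(y)=-\frac{|y-x|^2}{2T}-\frac2T\Big|\xi-\frac{x+y}2\Big|^2 .
\]
These elements give error $\eps$ as soon as the balls of radius $\sqrt{T\eps}$
around their centers cover $B(0,R+LT/2)$. The radius is the same as in the lower
bound. So the quadratic elements of~\cite{FM00,AGL05}, with Hessian $2/T$, are
optimal here among monotone homogeneous methods, up to the density of the
covering and the enlargement of $X$.
\end{exmp}

\begin{exmp}[Control in a cube]
Take $f(x,u)=u$, $\ell=0$ and $U=[-1,1]^n$, the control set of the distance
problem in~\cite{AGL05}, with the norm $\|\cdot\|_1$. Then
$\Lambda(h)=L\sum_i(|h_i|-T)_+$. At the vertex $h=(T,\dots,T)$, we have
$\Delta(h,\zeta)=L\|\zeta\|_1$ for small $\zeta$, so $\mu(\eps)$ is of order
$\eps^n$. On Lipschitz data, no monotone or continuous method is better than
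first order. Comparing with Theorem~\ref{th-front}, we see that the optimal rate
depends on the shape of the control set.
\end{exmp}

\begin{exmp}[Power Hamiltonians]
Take $H(p)=|p|^s/s$ with $s\ge2$, and the Euclidean norm. Let
$r=s/(s-1)\in(1,2]$. The gradient of $\Lambda$ is the projection of that of
$\Lambda_0$ on $B(0,L)$, so it is H\"older continuous with exponent $r-1$. Hence
$\Delta(h,\zeta)=O(|\zeta|^r)$ uniformly in $h$, and this order is attained at
$h=0$. So $\mu(\eps)$ is of order $\eps^{n/r}$, and the optimal error is
$N^{-r/n}$ up to a logarithmic factor. With the previous example, every order
between one and two occurs.
\end{exmp}

\begin{thebibliography}{AGLQ26}
\bibitem[ACN16]{ACN16} F.~Ancona, P.~Cannarsa, and K.~T. Nguyen. Quantitative
compactness estimates for Hamilton-Jacobi equations. \emph{Arch. Ration. Mech.
Anal.}, 219:793--828, 2016.
\bibitem[AGL05]{AGL05} M.~Akian, S.~Gaubert, and A.~Lakhoua. The max-plus finite
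element method for optimal control problems: further approximation results. In
\emph{Proc. CDC-ECC'05}, 2005.
\bibitem[AGL08]{AGL08} M.~Akian, S.~Gaubert, and A.~Lakhoua. The max-plus finite
element method for solving deterministic optimal control problems: basic
properties and convergence analysis. \emph{SIAM J. Control Optim.},
47:817--848, 2008.
\bibitem[AGL23]{AGL23} M.~Akian, S.~Gaubert, and S.~Liu. An adaptive multi-level
max-plus method for deterministic optimal control problems. arXiv:2304.10342,
2023.
\bibitem[AGLQ26]{AGLQ26} M.~Akian, S.~Gaubert, S.~Liu, and Y.~Qi. Tropical
low-rank approximation and application to optimal control of $N$-body systems.
arXiv:2604.18785, 2026.
\bibitem[BS91]{BS91} G.~Barles and P.~E. Souganidis. Convergence of approximation
schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.},
4:271--283, 1991.
\bibitem[Caf92]{Caf92} L.~A. Caffarelli. Boundary regularity of maps with convex
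potentials. \emph{Comm. Pure Appl. Math.}, 45:1141--1151, 1992.
\bibitem[CE75]{CE75} J.~Cheeger and D.~G. Ebin. \emph{Comparison Theorems in
Riemannian Geometry}. North-Holland, 1975.
\bibitem[CGQ04]{CGQ04} G.~Cohen, S.~Gaubert, and J.-P. Quadrat. Duality and
separation theorems in idempotent semimodules. \emph{Linear Algebra Appl.},
379:395--422, 2004.
\bibitem[CIL92]{CIL92} M.~G. Crandall, H.~Ishii, and P.-L. Lions. User's guide to
viscosity solutions of second order partial differential equations. \emph{Bull.
Amer. Math. Soc.}, 27:1--67, 1992.
\bibitem[CL84]{CL84} M.~G. Crandall and P.-L. Lions. Two approximations of
solutions of Hamilton-Jacobi equations. \emph{Math. Comp.}, 43:1--19, 1984.
\bibitem[DHM89]{DHM89} R.~A. DeVore, R.~Howard, and C.~Micchelli. Optimal
nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.
\bibitem[DM41]{DM41} B.~Dushnik and E.~W. Miller. Partially ordered sets.
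\emph{Amer. J. Math.}, 63:600--610, 1941.
\bibitem[DSS05]{DSS05} M.~Develin, F.~Santos, and B.~Sturmfels. On the rank of a
tropical matrix. In \emph{Combinatorial and Computational Geometry}, MSRI
Publ.~52. Cambridge Univ. Press, 2005.
\bibitem[FM00]{FM00} W.~H. Fleming and W.~M. McEneaney. A max-plus-based
algorithm for a Hamilton-Jacobi-Bellman equation of nonlinear filtering.
\emph{SIAM J. Control Optim.}, 38:683--710, 2000.
\bibitem[GMQ11]{GMQ11} S.~Gaubert, W.~M. McEneaney, and Z.~Qu. Curse of
dimensionality reduction in max-plus based approximation methods: theoretical
estimates and improved pruning algorithms. In \emph{Proc. CDC-ECC 2011}.
arXiv:1109.5241.
\bibitem[God59]{God59} S.~K. Godunov. A difference method for numerical
calculation of discontinuous solutions of the equations of hydrodynamics.
\emph{Mat. Sb.}, 47:271--306, 1959.
\bibitem[HHL76]{HHL76} A.~Harten, J.~M. Hyman, and P.~D. Lax. On
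finite-difference approximations and entropy conditions for shocks. \emph{Comm.
Pure Appl. Math.}, 29:297--322, 1976.
\bibitem[Kor60]{Kor60} P.~P. Korovkin. \emph{Linear Operators and Approximation
Theory}. Hindustan Publ., 1960.
\bibitem[Lak07]{Lak07} A.~Lakhoua. \emph{M\'ethode des \'el\'ements finis
max-plus pour la r\'esolution num\'erique de probl\`emes de commande optimale
d\'eterministe}. PhD thesis, Universit\'e Paris~6, 2007.
\bibitem[Mac52]{Mac52} A.~M. Macbeath. A theorem on non-homogeneous lattices.
\emph{Ann. of Math.}, 56:269--293, 1952.
\bibitem[Mas73]{Mas73} V.~P. Maslov. \emph{M\'ethodes op\'eratorielles}. Mir,
1987. Russian original, 1973.
\bibitem[McE07]{McE07} W.~M. McEneaney. A curse-of-dimensionality-free numerical
method for solution of certain HJB PDEs. \emph{SIAM J. Control Optim.},
46:1239--1276, 2007.
\bibitem[MP00]{MP00} V.~D. Milman and A.~Pajor. Entropy and asymptotic geometry
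of non-symmetric convex bodies. \emph{Adv. Math.}, 152:314--335, 2000.
\bibitem[Qu13]{Qu13} Z.~Qu. Contraction of Riccati flows applied to the
convergence analysis of a max-plus curse of dimensionality free method.
arXiv:1301.4777, 2013.
\bibitem[Rog57]{Rog57} C.~A. Rogers. A note on coverings. \emph{Mathematika},
4:1--6, 1957.
\bibitem[RS01]{RS01} A.~M. Rubinov and I.~Singer. Topical and sub-topical
functions, downward sets and abstract convexity. \emph{Optimization},
50:307--351, 2001.
\bibitem[Vid81]{Vid81} V.~S. Videnskii. On an exact inequality for linear
positive operators of finite rank. \emph{Dokl. Akad. Nauk Tadzhik. SSR},
24:715--717, 1981.
\end{thebibliography}
\end{document}
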